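# The Finite Model Theory of Bayesian Networks: Exact Posteriors with Rapid Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman and Mauá proved that first-order Bayesian network specifications capture PP. We strengthen their theorem so that it also accounts for inference. Take any polynomial-time machine with fair coins, run on a randomly ordered encoding of a finite structure. We construct one first-order specification whose posterior is *exactly* the output distribution of the machine, and whose single-site Gibbs sampler can be started and mixes in polynomial time. We characterize the posteriors of all specifications with such samplers. They capture PP at threshold 1/2, and BPP under bounded error. Both captures survive when the only definition is a universal sentence, with an inverse-polynomial relative loss in the margin. They also hold for rapidly mixing quantifier-free Markov logic networks with finite weights. With $\Sigma^1_k$ definitions, and an oracle to start and run the sampler, we capture $\mathsf{PP}^{\Sigma^p_k}$ and $\mathsf{BPP}^{\Sigma^p_k}$.

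## 1 Introduction

A relational specification uses finitely many formulas and numbers to describe a Bayesian network for every finite domain. Cozman and Mauá [2018; 2019] determined what first-order specifications can decide: comparing a posterior probability with 1/2 yields precisely the isomorphism-closed properties in PP. They read this as saying that every efficiently simulable phenomenon has a relational model.

One would then like to know whether the model can be used efficiently. Their theorem gives no such guarantee. Its proof conditions on a random relation being a linear order [Cozman, 2016]. This event is exponentially unlikely, so rejection sampling fails, and a Gibbs sampler cannot move from one order to another. Dropping the conditioning does not help: the posterior is then exponentially close to 1/2 on some inputs, even for parity (Proposition 4).

We show that exact probabilities and efficient sampling can be had together. Sections 2 and 3 contain definitions and tools. In Section 4 we prove that specifications whose Gibbs sampler starts and mixes in polynomial time represent exactly the equilibrium distributions of rapidly mixing, isomorphism-invariant, polynomial-time walks. These include the output distributions of all fair-coin polynomial-time machines run on a randomly ordered input. The capture of PP follows, and so do captures of BPP, RP and P. No order on the input is assumed. Section 5 captures PP and BPP with local constraints only, giving up exact equality of probabilities. Section 6 treats second-order definitions.

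Intuitively, whatever probability a polynomial-time algorithm produces, the plain Gibbs sampler produces on a suitable fixed specification. The degree of the mixing bound depends on the algorithm. This does not make PP easy, because sampling cannot resolve an exponentially small margin.

The closest logical result is due to Eickmeyer and Grohe [2011]. They capture BPP on unordered structures by adding random relations to fixed-point logic with counting, and they observe that first-order logic with independent random relations does not suffice. Our specifications use neither fixed points nor counting. Section 7 discusses other earlier work and the origin of our techniques.

## 2 Sampling from Relational Specifications

### 2.1 Preliminaries

We follow the framework of Cozman and Mauá [2018]. A *relational Bayesian network specification* (RELBN) is an acyclic graph of predicates. The groundings of root predicates are independent, and each root predicate has a rational probability, which we take in $(0,1)$. Every other predicate is defined from its parents by a function-free first-order formula with equality. A RELBN is *fair* if all root probabilities are 1/2.

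Fix a finite, non-empty, relational input vocabulary $\mathcal V$. A finite $\mathcal V$-structure $\mathfrak A$, with domain $\mathcal D$ of size $N\ge1$, supplies evidence $\mathbf E$ on all groundings of $\mathcal V$. The RELBN has two predicates $A,B$ of arity zero, and it *accepts* $\mathfrak A$ when
$$q(\mathfrak A):=\mathbb P(A=1\mid B=1,\mathbf E)>1/2 .$$
In all our constructions the predicates of $\mathcal V$ are roots. "Polynomial" always means bounded by a polynomial in $N$.

A *kernel* $K$ assigns to each $\mathfrak A$ a distribution on the interpretations over $\mathcal D$ of an output vocabulary $\mathcal W$, in a way that commutes with isomorphisms. A RELBN *represents* $K$ if, for every $\mathfrak A$, the distribution of its predicates $\mathcal W$ given $B=1$ and $\mathbf E$ equals $K(\mathfrak A)$.

A *machine* is a polynomial-time Turing machine with fair coins. Its kernel is obtained by ordering $\mathcal D$ uniformly at random, encoding $\mathfrak A$ in that order, and running the machine. If the output distribution does not depend on the order, the kernel is simply that distribution.

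A *sort* is a finite product of copies of $\mathcal D$ and of fixed finite sets. A predicate on a sort abbreviates finitely many ordinary predicates. A quantifier over a sort abbreviates a finite conjunction or disjunction of blocks of the same quantifier. Given an order $<$ on $\mathcal D$, the lexicographic order $\prec$ on a sort is quantifier-free definable. Every polynomial is bounded, for all $N\geq1$, by the size of some sort.

### 2.2 Gibbs-Tractable Specifications

The *hidden atoms* are the groundings of root predicates outside $\mathcal V$; let $m$ be their number. A *state* assigns truth values to them. It is *feasible* if, once the definitions are evaluated, it gives $B=1$ and agrees with $\mathbf E$. Let $\pi$ be the posterior distribution on feasible states.

A step of the *Gibbs sampler* picks a hidden atom uniformly and resamples it from $\pi$, given the other hidden atoms. The *mixing time* is the number of steps needed to come within total variation distance 1/4 of $\pi$ from every feasible state.

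We call a RELBN **Gibbs-tractable** if a feasible state can be computed from $\mathfrak A$ in polynomial time and the mixing time is polynomial.

For example, suppose that $B$ says that a hidden binary relation is a linear order. Two linear orders differ in at least two atoms, so the sampler never changes the order. Such a specification is not Gibbs-tractable.

## 3 A bit of Mixing and of Descriptive Complexity

**Mixing and Graphs** For a finite graph $\Gamma$ and a real function $f$ on its vertices, put $\mathcal E_\Gamma(f)=\sum_{uv}(f(u)-f(v))^2$, the sum running over edges. Let $\kappa(\Gamma)\geq0$ be the least number such that, for all $f$,
$$\min_s\sum_v(f(v)-s)^2\le\kappa(\Gamma)\,\mathcal E_\Gamma(f).$$
With two or more vertices, this is the reciprocal of the second smallest Laplacian eigenvalue. We use three standard facts.

**(F1)** An irreducible reversible chain with nonnegative eigenvalues and spectral gap $\gamma$ has mixing time between $(\gamma^{-1}-1)\ln2$ and $\lceil\gamma^{-1}\ln(4/\pi_{\min})\rceil$ [Levin and Peres, 2017, Chapter 12]. The Gibbs sampler is an average of orthogonal projections, so its eigenvalues are nonnegative. As $\ln(1/\pi_{\min})$ is polynomial, its mixing time is polynomial exactly when $\gamma^{-1}$ is. For a fair RELBN, $\gamma^{-1}=2m\kappa(\Gamma)$, where the *state graph* $\Gamma$ joins feasible states that differ in one atom.

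**(F2)** The value of $\kappa$ on a Cartesian product is its maximum on the factors. Stars and complete graphs have $\kappa\le1$.

**(F3)** A Cayley graph has $\kappa$ at most the square of its diameter [Diaconis and Saloff-Coste, 1993]. So the graph $\Pi$ of linear orders on $\mathcal D$, joined by adjacent transpositions, has $\kappa(\Pi)\le N^4$.

**Routing** The next lemma is a form of the canonical path method [Jerrum and Sinclair, 1989].

**Lemma A.** *Let the vertices of $\Gamma'$ be among those of $\Gamma$. Choose a path in $\Gamma$ from each vertex $v$ of $\Gamma$ to some vertex $r(v)$ of $\Gamma'$, and a path in $\Gamma$ between the ends of each edge of $\Gamma'$. If all paths have length at most $R$, and each vertex lies on at most $R$ of them, then $\kappa(\Gamma)\le2R^2+2R^3\kappa(\Gamma')$.*

*Proof.* Erase loops. Cauchy–Schwarz along each path bounds both $\sum_v(f(v)-f(r(v)))^2$ and $\mathcal E_{\Gamma'}(f)$ by $R^2\mathcal E_\Gamma(f)$. The map $r$ is at most $R$-to-one. With $s$ the mean of $f$ on $\Gamma'$,
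$$\sum_v(f(v)-s)^2\le2R^2\mathcal E_\Gamma(f)+2R\,\kappa(\Gamma')\,\mathcal E_{\Gamma'}(f).\qquad\square$$

**Tableaux** We need the following version of the usual encoding of computations [Fagin, 1974].

**Lemma B.** *Let $F$ be a polynomial-time map from ordered structures to tuples of relations on their domains. There are a sort $G$ of cells, predicates $\mathsf{val}=(\mathsf{val}_1,\dots,\mathsf{val}_b)$ on $G$, a universal formula $\mathsf{frame}(g,w)$ over $<$, and quantifier-free formulas $\theta=(\theta_1,\dots,\theta_b)$, such that on every ordered input:*

1. *each cell $g$ has exactly one $w=w(g)$ satisfying $\mathsf{frame}(g,w)$;*
2. *$\theta(g,w(g))$ depends on $\mathsf{val}$ only at cells before $g$;*
3. *the value of $F$ is first-order definable from $<$ and the unique solution of the equations $\mathsf{val}(g)=\theta(g,w(g))$, called the tableau.*

*Proof.* Take $G=I\times J$, where the sorts $I$ and $J$ index the steps and tape positions of a one-tape machine. Initially, each position holds the truth values of all input atoms on its domain coordinates. For large enough sorts, the machine can recover the input, compute $F$, write the result in the same format, and stay in its final configuration. The bits $\mathsf{val}(g)$ encode the tape symbol and, if the head is present, the control state.

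The frame of $(i,j)$ lists the predecessor of $i$, both neighbours of $j$, and the predecessor of $(i,j)$ in $G$. A missing neighbour is replaced by the element itself. Being consecutive, first or last is a universal condition, so $\mathsf{frame}$ is universal. The formulas $\theta$ describe the first row and the transition rule. $\square$

**Capturing PP** This is the result that we strengthen.

**Theorem 1** [Cozman and Mauá, 2018]. *An isomorphism-closed class of finite $\mathcal V$-structures belongs to PP exactly when some RELBN accepts its members and no other structure.*

## 4 Gibbs-Tractable Specifications Capture PP and BPP

We first describe the computational side of the characterization. A *walk* assigns to each $\mathfrak A$ a non-empty undirected graph $Y(\mathfrak A)$. Its vertices are interpretations over $\mathcal D$ of a fixed auxiliary vocabulary, and each vertex $y$ has an output $\mathrm{out}(y)$, an interpretation of $\mathcal W$. We require that:

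- graphs and outputs commute with isomorphisms;
- given $\mathfrak A$, one can in polynomial time find a vertex, recognize vertices, list the neighbours of a vertex, and compute outputs.

The walk is *rapid* if $\kappa(Y(\mathfrak A))$ is polynomial. Its kernel is the distribution of $\mathrm{out}(y)$ for uniform $y$. A single move may run an arbitrary polynomial-time algorithm and may change the whole interpretation.

Our main result is that first-order formulas and single-atom moves are just as powerful.

**Theorem 2.** *A kernel is represented by a Gibbs-tractable RELBN if and only if it is the kernel of a rapid walk. The RELBN can be taken fair. In particular, the kernel of every machine is represented by a fair Gibbs-tractable RELBN.*

*Proof.* **From machines to walks.** Let a vertex consist of a linear order and a relation on a sort large enough to hold the coins. An edge makes an adjacent transposition or flips one coin. The output is that of the machine, with the coins read lexicographically. The graph is the product of $\Pi$ and a cube, so the walk is rapid by (F2) and (F3).

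**From specifications to walks.** Let $d$ be a common denominator of the root probabilities. Replace each hidden atom of probability $a/d$ by a variable in $\{1,\dots,d\}$, read as true when it is at most $a$. The vertices of $Y$ are the assignments whose reading is feasible, and an edge changes one variable. A uniform vertex reads as a sample from $\pi$, so this is a walk with the right kernel.

Let $Y_\omega$ be the set of vertices that read as $\omega$, and let $\bar f(\omega)$ be the mean of $f$ on it. Each $Y_\omega$ is a product of complete graphs, so the squared deviations of $f$ from $\bar f$ sum to at most $\mathcal E_Y(f)$. For adjacent feasible states $\omega,\omega'$, the edges between $Y_\omega$ and $Y_{\omega'}$ form a biregular graph with at least $|Y_\omega|$ edges. By Jensen's inequality, they contribute at least $|Y_\omega|(\bar f(\omega)-\bar f(\omega'))^2$ to $\mathcal E_Y(f)$. The variational formula for the spectral gap now gives $|Y|\operatorname{Var}_\pi\bar f\le\gamma^{-1}\mathcal E_Y(f)$. Hence $\kappa(Y)\le1+\gamma^{-1}$, which is polynomial by (F1).

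**From walks to specifications.** We keep two registers. One holds a vertex together with a complete certificate, while the other prepares the next vertex one atom at a time.

Replacing $Y$ by its product with $\Pi$, assume that each vertex includes a linear order. Let $C(y)$ consist of $y$ and its neighbours. For each $y'\in C(y)$, pass from $y$ to $y'$ by flipping the differing atoms in the lexicographic order given by $y$. Let $L(y)\supseteq C(y)$ be the set of all interpretations met in this way. It has polynomial size and is connected under single flips. Fix a sort $Q$ with $|Q|\ge|L(y)|$ for all $y$.

Apply Lemma B to the map that decides whether $y$ is a vertex of $Y(\mathfrak A)$ and, if so, returns:

- $\mathrm{out}(y)$;
- lists of $C(y)$ and $L(y)$, indexed by $Q$, with repetitions;
- sets $Q_1,Q_2\subseteq Q$ of sizes $|Q|-|L(y)|$ and $|Q|-|C(y)|$.

Add a predicate $\mathsf{done}$ on $G$. An interpretation of $(\mathsf{done},\mathsf{val})$ is a *partial tableau* of $y$ if:

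- $\mathsf{done}$ is an initial segment of $G$ in the order of $y$;
- $\mathsf{val}$ agrees with the tableau on that segment, is arbitrary on the next cell if there is one, and is false on all later cells.

There are $2^b|G|+1$ partial tableaux, and they are connected under single flips. They include the *blank* one, where everything is false, and the *complete* one, where $\mathsf{done}=G$. Let $P(y)$ be the disjoint union of $Q_1$ and $Q_2\times G\times\{0,1\}^b$, viewed as a definable subset of one sort.

The hidden roots, all fair, are two copies $X_1,X_2$ of the auxiliary vocabulary, two copies $T_1,T_2$ of $(\mathsf{done},\mathsf{val})$, a predicate $\mathsf{pad}$, and a zero-arity predicate $\mathsf{turn}$. Let $i\in\{1,2\}$ be the register selected by $\mathsf{turn}$, and let $j$ be the other. The definition of $B$ says that $X_i$ is linearly ordered, that $T_i$ is its complete tableau and certifies $y=X_i$ to be a vertex, and that one of the following holds:

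1. $X_j\in L(y)$, $T_j$ is blank, and $\mathsf{pad}$ is empty;
2. $X_j\in C(y)$, $T_j$ is a non-blank partial tableau of $X_j$, and $\mathsf{pad}$ is empty;
3. $X_j=y$, $T_j$ is blank, and $\mathsf{pad}$ is a non-empty initial segment of $P(y)$ in the order of $y$.

This is first-order, because the lists and $P(y)$ can be read from $T_i$. The predicates of $\mathcal W$ are defined by reading $\mathrm{out}(y)$ from $T_i$.

Let $\Omega(i,y)$ be the set of feasible states with given $i$ and $y$. The three cases are disjoint, so
$$|\Omega(i,y)|=|L(y)|+2^b|G|\,|C(y)|+|P(y)|=|Q|\,(1+2^b|G|)=:R_0 .$$
This number does not depend on $y$. Hence $y$ is exactly uniform under the posterior, and the kernel is represented.

Each $\Omega(i,y)$ is connected in the state graph. For $y'\in C(y)$, put $X_1=y$ and $X_2=y'$, with both tableaux complete and $\mathsf{pad}$ empty. Since $y\in C(y')$ as well, flipping $\mathsf{turn}$ is an edge between $\Omega(1,y)$ and $\Omega(2,y')$. Taking $y'=y$ shows that $\Omega(y)=\Omega(1,y)\cup\Omega(2,y)$ is connected.

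Identify $y$ with one state of $\Omega(y)$, and route every state of $\Omega(y)$ to it inside $\Omega(y)$. Route each edge $yy'$ inside $\Omega(y)\cup\Omega(y')$. The paths have length at most $4R_0$, and each state lies on at most $2R_0+|Q|$ of them. Lemma A and (F1) give polynomial mixing. A feasible state is computed by finding a vertex and its tableau. $\square$

We can now strengthen Theorem 1.

**Theorem 3.** *Let $\mathcal S$ be an isomorphism-closed class of finite $\mathcal V$-structures. In each row below, $\mathcal S$ belongs to the complexity class if and only if some Gibbs-tractable RELBN satisfies both conditions.*

| Class | $\mathfrak A\in\mathcal S$ | $\mathfrak A\notin\mathcal S$ |
|---|---|---|
| PP | $q(\mathfrak A)>1/2$ | $q(\mathfrak A)\le1/2$ |
| BPP | $q(\mathfrak A)\ge2/3$ | $q(\mathfrak A)\le1/3$ |
| RP | $q(\mathfrak A)\ge1/2$ | $q(\mathfrak A)=0$ |
| P | $q(\mathfrak A)=1$ | $q(\mathfrak A)=0$ |

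*Proof.* Apply Theorem 2, with $\mathcal W=\{A\}$, to a machine for $\mathcal S$. Each condition is preserved by averaging over orders.

The converse for PP is part of Theorem 1. For BPP and RP, run the sampler until it is within $1/50$ of $\pi$, and evaluate $A$. Fair coins simulate this run with a further error of at most $1/50$, without ever leaving the feasible states. So the error is bounded, and it is one-sided in the case of RP. For P, evaluate $A$ at the starting state. $\square$

The conditioning events above are very rare, and this cannot be avoided.

**Proposition 4.** *Let $\mathcal V$ consist of one binary predicate, which is a root. If a RELBN accepts exactly the relations with an odd number of pairs, then there is a $k$ such that, for every large $N$, some input of size $N$ satisfies*
$$\mathbb P(B=1\mid\mathbf E)\cdot|q(\mathfrak A)-1/2|\le2^{-N^2/(\log N)^k}.$$

*Proof.* Circuits of fixed depth $d$ and size $s$ have correlation at most $2^{-\Omega(n/(\log s)^{d-1})}$ with the parity of $n$ bits [Håstad, 2014]. For each fixed state, $A\wedge B$ and $\neg A\wedge B$ are computed from the $N^2$ input bits by circuits of constant depth and polynomial size. Average over states. The function
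$$\mathbb P(A\wedge B\mid\mathbf E)-\mathbb P(\neg A\wedge B\mid\mathbf E)=2\,\mathbb P(B\mid\mathbf E)\,(q-1/2)$$
then obeys the same correlation bound, up to a constant factor. It is positive on odd inputs and nonpositive on even ones, so its correlation with parity is its mean absolute value. $\square$

Thus, for parity, a bounded-error specification of this kind always defeats rejection sampling, although it can be Gibbs-tractable.

## 5 Moving to Local Constraints

The sentence $B$ in Theorem 2 inspects the whole state. If $B$ is universal, the posterior is instead a Markov random field with factors of bounded size. We now restrict to this case, and we also start the sampler at the all-false state.

Exact equality must then be given up. Indeed, if the all-false state is always feasible and $q$ takes only the values 0 and 1, then evaluating $A$ at that state defines the accepted class in first-order logic. Still, the threshold can be kept exactly and the margin almost exactly.

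**Theorem 5.** *Let a machine accept a randomly ordered encoding of $\mathfrak A$ with probability $p(\mathfrak A)$, and let $c\ge1$ be an integer. There is a fair Gibbs-tractable RELBN whose only non-root predicate is $B$, defined by a universal sentence, such that the all-false state is always feasible and*
$$q(\mathfrak A)-\tfrac12=h_N\bigl(p(\mathfrak A)-\tfrac12\bigr),\qquad 1-\frac1{10N^c}\le h_N\le1 .$$

*Proof.* **The specification.** Apply Lemma B to the machine, treating its coins as an extra relation $\mathsf{coin}$. Arrange that $\mathsf{val}_1$ at the last cell is the answer. Extend $\mathsf{val}$ by one more bit, $\mathsf{key}$, which we count in $b$. Its rule makes it false at the first cell and copies it from the preceding cell elsewhere. No other rule reads it.

A universal sentence cannot demand that a frame exists. We therefore let an optional atom $\mathsf{just}$ supply the frame, and we make the presence of this atom likely by giving it many copies. Atoms $\mathsf{idle}$ give unfinished cells the same number of choices.

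Let $z$ and $u$ range over large sorts $Z$ and $U$, and let $a$ range over $\{0,1\}^b$. Apart from $\mathcal V$, all predicates below are hidden fair roots, including $<$, $\mathsf{coin}$ and $A$. Define $B$ as the universal closure of six groups of constraints.

- **C1.** $\mathsf{ex}(x)\wedge\mathsf{ex}(y)\Rightarrow x=y$.
- **C2.** On the elements satisfying $\mathsf{in}$, the relation $<$ is irreflexive and transitive, and two distinct elements are comparable unless one of them satisfies $\mathsf{ex}$.
- **C3.** $x<y\Rightarrow\mathsf{in}(x)\wedge\mathsf{in}(y)$.
- **C4.** $\mathsf{done}(g)\Rightarrow\mathsf{in}(x)\wedge(x=y\vee x<y\vee y<x)$.
- **C5.** $\mathsf{done}(g)\wedge g'\prec g\Rightarrow\mathsf{done}(g')$.
- **C6.** For each $g$, at most one $\mathsf{idle}$ atom and at most one $\mathsf{just}$ atom are true. At most one $\mathsf{lock}$ atom is true overall. Moreover,

$$\begin{aligned}
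\mathsf{idle}(g,z)&\Rightarrow\neg\mathsf{done}(g),\\
\mathsf{just}(g,w,a,z)&\Rightarrow\mathsf{done}(g)\wedge\mathsf{frame}(g,w)\wedge\mathsf{val}(g)=\theta(g,w),\\
\mathsf{lock}(g,u)&\Rightarrow\mathsf{done}(g)\wedge\neg(g\prec g')\wedge\bigl(A\Leftrightarrow\mathsf{val}_1(g)\oplus\mathsf{key}(g)\bigr).
\end{aligned}$$

This is equivalent to a universal sentence, and the all-false state satisfies it.

**Order states.** An *order state* is an interpretation of $(\mathsf{ex},\mathsf{in},<)$ satisfying C1–C3. It is *total* if every element satisfies $\mathsf{in}$ and $<$ is linear. There are $O_*=(N+1)N!$ total order states, $N+1$ for each order.

The *base* of an order state is the increasing sequence of elements that satisfy $\mathsf{in}$ but not $\mathsf{ex}$. An element satisfying both lies above a prefix of the base and below a disjoint suffix, and every such prefix and suffix are allowed. So at most $R_1=2(N+1)^3$ order states share a base. There are at most $3N!$ bases. Hence the number $O$ of order states is at most $6(N+1)^2O_*$.

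**Feasible states.** A state is *locked* if some $\mathsf{lock}$ atom is true. Unlocked feasible states correspond bijectively to labels $(o,t,\rho,\lambda,A)$, where:

- $o$ is an order state;
- $t\in\{0,\dots,|G|\}$, with $t=0$ unless $o$ is total;
- $\rho$ is an interpretation of $\mathsf{coin}$;
- $\lambda$ maps $G$ to $\{0,1\}^b\times(Z\cup\{*\})$.

To decode a label, declare the first $t$ cells done, and treat each cell $g$ with $\lambda(g)=(a,z)$ as follows, taking the done cells in order.

- If $z=*$, set $\mathsf{val}(g)=a$, with no $\mathsf{idle}$ or $\mathsf{just}$ atom.
- If $z\in Z$ and $g$ is not done, set $\mathsf{val}(g)=a$ and make $\mathsf{idle}(g,z)$ true.
- If $z\in Z$ and $g$ is done, set $\mathsf{val}(g)=\theta(g,w(g))$ and make $\mathsf{just}(g,w(g),a,z)$ true.

By C4–C6 and Lemma B, every unlocked feasible state arises exactly once. In the same way, locked states correspond to labels $(o,\rho,\lambda,u)$ with $o$ total and $u\in U$. In a locked state all cells are done and $A$ is determined.

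**The posterior.** For each pair $(\rho,\lambda)$ there are $2(O+|G|O_*)$ unlocked states and $|U|O_*$ locked ones. Call a state *good* if it is locked and no cell has $z=*$. The probability $h_N$ of a good state depends only on $N$, and
$$1-h_N\le\frac{2\,(6(N+1)^2+|G|)}{|U|}+\frac{|G|}{|Z|+1}.$$
Choose $U$ and $Z$ so that this is at most $1/(10N^c)$.

In a uniform good state, the order and the coins are uniform and independent, $\mathsf{val}$ is the tableau, and all keys are false. So $A$ holds with probability $p(\mathfrak A)$. In a uniform unlocked state, $A$ is a fair coin.

In a locked state that is not good, take the last cell with $z=*$ and flip the key bit of its $a$. Every later cell copies the key, so the key at the last cell flips. The other bits of $\mathsf{val}$ do not change, so $A$ flips. This map is an involution. Thus exactly half of these states satisfy $A$, and the formula for $q$ follows.

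**Mixing of the order.** Let $\mathcal O$ be the graph of order states under single flips. The states with a given base form a connected cluster. Indeed, if $\mathsf{ex}(e)$ holds, we can shrink the prefix and suffix of $e$ to nothing, switch off $\mathsf{in}(e)$, and switch off $\mathsf{ex}(e)$. If two bases differ by deleting an element $e$, their clusters are adjacent: in the state with the longer base and empty $\mathsf{ex}$, switch on $\mathsf{ex}(e)$.

Identify the vertices of $\Pi$ with the total states in which $\mathsf{ex}$ is empty. Route each order state to one of them by appending the missing elements to its base, one at a time. Route each adjacent transposition by deleting an element and reinserting it.

A route of the first kind visits a cluster only if it starts from a prefix of that cluster's base, so each cluster meets at most $(N+1)R_1$ such routes. Each cluster meets at most $N^2$ routes of the second kind. All routes have length at most $(N+2)R_1$. By Lemma A and (F3), $\kappa(\mathcal O)$ is polynomial.

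**Mixing of the whole state.** The states with $t=0$ induce a graph $\Gamma'$. It is the product of $\mathcal O$, one edge for each atom of $\mathsf{coin}$, $\mathsf{val}$ and $A$, and one star for the $\mathsf{idle}$ atoms of each cell. By (F2), $\kappa(\Gamma')$ is polynomial.

Route any feasible state to $\Gamma'$ by removing its lock, if any, and then lowering $t$ one unit at a time with $(o,\rho,\lambda,A)$ fixed. Lowering $t$ affects only the last done cell $g$, with $\lambda(g)=(a,z)$. We switch off its $\mathsf{just}$ atom, set $\mathsf{val}(g)=a$, switch off $\mathsf{done}(g)$, and switch on $\mathsf{idle}(g,z)$, omitting steps that do not apply. This takes at most $b+3$ flips. The intermediate states are feasible because no later cell is done.

Every state on a route is within $b+3$ flips of an unlocked state with the same $(o,\rho,\lambda,A)$ as the origin. So a given state lies on at most $(m+1)^{b+3}(|G|+1+|U|)$ of these routes. Route each edge of $\Gamma'$ along itself. Lemma A and (F1) finish the proof. $\square$

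The hard constraints can also be removed. Consider a Markov logic network [Richardson and Domingos, 2006] given by a finite list of quantifier-free formulas, each of weight $\ln2$. Given $\mathfrak A$, a state $\omega$ has probability proportional to $\mu(\omega)=2^{-H(\omega)}$, where $H$ counts false groundings. Every state has positive probability.

This distribution is a marginal of a RELBN posterior. Add a fair root $\mathsf{noise}_\psi$ for each formula $\psi$, and condition on all sentences $\forall\bar x\,(\psi(\bar x)\vee\mathsf{noise}_\psi(\bar x))$. In the next theorem the sampler runs on $\mu$, with the noise summed out.

**Theorem 6.** *For each RELBN constructed in Theorem 5 and each integer $k\ge1$, there is such a network, on the same hidden atoms, whose distribution is within $2^{-kN^k}$ of $\pi$ in total variation. Its Gibbs sampler mixes in polynomial time from all $2^m$ states. Consequently, the PP and BPP rows of Theorem 3 hold for polynomially mixing networks of this kind, with $A$ a single atom.*

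*Proof.* Write each group C$j$ as a list of universally closed quantifier-free formulas, and let $v_j(\omega)$ count its false groundings. Let $M$ be the total number of groundings. Take a sort of size $s\ge2M$ so large that $\varepsilon:=m2^{-s/2}\le2^{-kN^k}/4$. By repeating formulas and adding dummy variables we obtain
$$H=\sum_{j=1}^6s^{7-j}v_j .$$

Let $\omega$ be infeasible, and let C$j$ be its first violated group. Obtain $\nu(\omega)$ by switching off one atom of a false grounding of C$j$:

- for $j=1,2,3,4$, an atom of $\mathsf{ex}$, $\mathsf{in}$, $<$, $\mathsf{done}$, respectively;
- for $j=5$, the last $\mathsf{done}$ atom (the order is total, by C1–C4);
- for $j=6$, an atom of $\mathsf{idle}$, $\mathsf{just}$ or $\mathsf{lock}$.

This lowers $v_j$. For $j\ne5$, the chosen predicate occurs only negatively in C$j$. For $j=5$, the last done cell lies above a cell that is not done, and no done cell lies above it.

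Earlier groups remain satisfied. They do not mention the chosen predicate, with two exceptions. For $j=3$, one argument of the atom fails $\mathsf{in}$, so C2 is unaffected. For $j=5$, the predicate $\mathsf{done}$ occurs only negatively in C4. As $s\geq 2M$, we conclude that $H(\nu(\omega))\le H(\omega)-s/2$.

Iterating $\nu$ leads to a feasible state in at most $\ell=\max H$ steps, and $\ell$ is polynomial. At most $m^i$ states reach a given state $\eta$ in exactly $i$ steps, and each has weight at most $2^{-is/2}\mu(\eta)$. So the other states whose routes visit $\eta$ have total weight at most $2\varepsilon\mu(\eta)$. Feasible states have weight 1. Hence infeasible states have probability at most $2\varepsilon$, which gives the total variation bound.

Let $\Gamma$ be the graph of feasible states, and let $\bar f$ be the mean of $f$ on it. Cauchy–Schwarz along the routes gives
$$\sum_\omega\mu(\omega)(f(\omega)-\bar f)^2\le4\ell\sum_{\eta\text{ infeasible}}\mu(\eta)\bigl(f(\eta)-f(\nu(\eta))\bigr)^2+4\kappa(\Gamma)\,\mathcal E_\Gamma(f).$$
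For adjacent states, the transition probabilities of the sampler satisfy
$$\mu(\omega)P(\omega,\omega')\ge\frac{\min\{\mu(\omega),\mu(\omega')\}}{2m}.$$
Therefore $\gamma^{-1}\le8m(\ell+\kappa(\Gamma))$. Every state has probability at least $2^{-\ell-m}$, so (F1) gives polynomial mixing.

For PP, choose a machine without ties, so that $|p-1/2|\ge2^{-\mathrm{poly}(N)}$, and take $k$ large enough to preserve the sign of $q-1/2$. For BPP, take a machine with error at most $1/10$ and $k=3$. The converses follow as in Theorem 3. $\square$

## 6 Moving to Second-Order Definitions

Fix $k\ge1$. A *$\Sigma^1_k$-specification* is like a RELBN, except that its definitions may be $\Sigma^1_k$ formulas. We put the alternation inside one definition, instead of chaining $k$ existential definitions, because a predicate bound in one definition is not visible in another. We call the specification Gibbs-tractable if it mixes in polynomially many steps and a feasible state can be found in polynomial time with a $\Sigma^p_k$ oracle.

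**Theorem 7.** *Gibbs-tractable $\Sigma^1_k$-specifications represent exactly the kernels of rapid walks whose algorithms have a $\Sigma^p_k$ oracle. Under the conditions in the first two rows of Theorem 3, they capture $\mathsf{PP}^{\Sigma^p_k}$ and $\mathsf{BPP}^{\Sigma^p_k}$, respectively.*

*Proof.* An isomorphism-invariant query is in $\Sigma^p_k$ exactly when it is $\Sigma^1_k$-definable [Fagin, 1974; Stockmeyer, 1977]. In Lemma B, let the machine write its queries on a designated track. Let $\mathsf{ans}(i)$ say that $<$ is linear and that this track, in row $i$, spells a word of the oracle language. This has a $\Sigma^1_k$ definition from $<$ and $\mathsf{val}$. Let the rules $\theta$ read $\mathsf{ans}$ at the preceding row. They still depend only on earlier cells.

With one copy of $\mathsf{ans}$ for each register, the proof of Theorem 2 applies unchanged. In the other direction, the definitions can be evaluated in polynomial time with the oracle. This yields both the walk and the bounded-error algorithm. Finally, $q>1/2$ holds exactly when more vertices of that walk satisfy $A$ than falsify it, which is a $\mathsf{PP}^{\Sigma^p_k}$ condition. $\square$

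## 7 Conclusion: A Descriptive Complexity of Approximate Inference?

First-order specifications capture PP even if they must reproduce the acceptance probabilities of a machine exactly and admit a rapidly mixing Gibbs sampler. Under that requirement they also capture BPP, RP and P. Gibbs-tractability and the error bounds are semantic conditions, so we do not claim a logic with decidable syntax for these last three classes. The capture of BPP by Eickmeyer and Grohe [2011] has the same limitation.

Earlier logical descriptions of counting classes [Saluja *et al.*, 1995; Kontinen, 2009] do not address sampling. De Sa *et al.* [2015] give sufficient conditions for templated factor graphs to mix rapidly. Our results say how much a rapidly mixing template can express.

The idea of computing by a random walk along a reversible history goes back to Bennett [1973]. Doty *et al.* [2023] turn sampling algorithms into walks on machine configurations, with outputs that are either approximate or exact but sometimes withheld. Crosson *et al.* [2010] encode computations in thermal states of spin systems, and Rouzé *et al.* [2024] prove a universality theorem for quantum Gibbs samplers. What is added here is exact representation by one finite specification that is invariant under all permutations of the domain, so that the order itself must be built and mixed by the sampler. Within Theorem 5, the balancing of the values of $t$ is in the spirit of simulated tempering [Marinari and Parisi, 1992]. The key bit adapts the cancellation used in Skolemization for model counting [Van den Broeck *et al.*, 2014].

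We have not optimized the polynomials. It remains open which properties are captured, with bounded error, when the sampler must mix after polylogarithmically many updates per atom.

## References

[Bennett, 1973] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6):525–532, 1973.

[Cozman, 2016] F. G. Cozman. First-order Bayesian network specifications capture the complexity class PP. arXiv:1609.03437, 2016.

[Cozman and Mauá, 2018] F. G. Cozman and D. D. Mauá. The finite model theory of Bayesian networks: Descriptive complexity. In *IJCAI*, pages 5229–5233, 2018.

[Cozman and Mauá, 2019] F. G. Cozman and D. D. Mauá. The finite model theory of Bayesian network specifications: Descriptive complexity and zero/one laws. *International Journal of Approximate Reasoning*, 110, 2019.

[Crosson *et al.*, 2010] E. Crosson, D. Bacon, and K. R. Brown. Making classical ground state spin computing fault-tolerant. arXiv:1006.4388, 2010.

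[De Sa *et al.*, 2015] C. De Sa, C. Zhang, K. Olukotun, and C. Ré. Rapidly mixing Gibbs sampling for a class of factor graphs using hierarchy width. In *NIPS*, pages 3097–3105, 2015.

[Diaconis and Saloff-Coste, 1993] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Annals of Probability*, 21(4):2131–2156, 1993.

[Doty *et al.*, 2023] D. Doty, N. Kornerup, A. Luchsinger, L. Orshansky, D. Soloveichik, and D. Woods. Harvesting Brownian motion: Zero energy computational sampling. arXiv:2309.06957, 2023.

[Eickmeyer and Grohe, 2011] K. Eickmeyer and M. Grohe. Randomisation and derandomisation in descriptive complexity theory. *Logical Methods in Computer Science*, 7(3), 2011.

[Fagin, 1974] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, pages 43–73, 1974.

[Håstad, 2014] J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5):1699–1708, 2014.

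[Jerrum and Sinclair, 1989] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18(6):1149–1178, 1989.

[Kontinen, 2009] J. Kontinen. A logical characterization of the counting hierarchy. *ACM Transactions on Computational Logic*, 10(1), 2009.

[Levin and Peres, 2017] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[Marinari and Parisi, 1992] E. Marinari and G. Parisi. Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters*, 19(6):451–458, 1992.

[Richardson and Domingos, 2006] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62:107–136, 2006.

[Rouzé *et al.*, 2024] C. Rouzé, D. Stilck França, and Á. M. Alhambra. Efficient thermalization and universal quantum computing with quantum Gibbs samplers. arXiv:2403.12691, 2024.

[Saluja *et al.*, 1995] S. Saluja, K. V. Subrahmanyam, and M. N. Thakur. Descriptive complexity of #P functions. *Journal of Computer and System Sciences*, 50:493–505, 1995.

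[Stockmeyer, 1977] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1977.

[Van den Broeck *et al.*, 2014] G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.
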